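# A Short Proof of Uniform Consistency of the Mode Function Estimate for $\tilde\rho$-mixing Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof that the kernel estimate of the conditional mode converges almost surely, uniformly on balls increasing to $\mathbb R^d$, when the pairs $(X_i,Y_i)$ are stationary and $\tilde\rho$-mixing. We assume Hölder kernels, a moment of $Y$, a density of $X$ that is at least $n^{-a}$ on the $n$-th ball, and a well-separated mode. We also require the margin of separation to dominate the bias and an explicit bandwidth term. Arfi (2012) stated the result without this last requirement, and with mixing of the $X_i$ only. We show that his statement is false, even for independent data with a smooth density, so the theorem proved here is a corrected version.

**Keywords:** Conditional mode; kernel estimate; $\tilde\rho$-mixing; exponential inequality; expanding compact sets.

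## 1. Introduction

Consider a stationary sequence $Z_i=(X_i,Y_i)$, $i\ge1$, in $\mathbb R^d\times\mathbb R$, each term having the law of $Z=(X,Y)$. Write $f$ for the density of $Z$, $g$ for that of $X$, and $f(y|x)=f(x,y)/g(x)$. The mode function $\Theta(x)=\arg\max_{y\in\mathbb R}f(y|x)$, supposed unique, is a natural predictor of $Y$ given $X=x$.

Kernel estimation of a mode goes back to Parzen [11]. Collomb, Härdle and Hassani [8] treated the conditional mode of a $\phi$-mixing process. More recently, Yuan and Spindler [14] studied conditional modes under near-epoch dependence, and Ba *et al.* [4] studied density modes under a form of negative dependence. Hansen [10] obtained uniform rates for kernel estimates from strongly mixing data with unbounded support. Under $\tilde\rho$-mixing and over expanding compact sets, Arfi considered regression in [2] and the mode function in [3].

The estimate is built from a positive kernel $K_1$ on $\mathbb R^d$, a compactly supported kernel $K_2$ on $\mathbb R$, and bandwidths $h_n\to0$ with $nh_n^{d+1}\to\infty$. With $K(u,v)=K_1(u)K_2(v)$ and $z=(x,y)$, put

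$$f_n(z)=\frac1{nh_n^{d+1}}\sum_{i=1}^nK\Big(\frac{z-Z_i}{h_n}\Big),\qquad g_n(x)=\frac1{nh_n^{d}}\sum_{i=1}^nK_1\Big(\frac{x-X_i}{h_n}\Big).$$

Let $\Theta_n(x)$ be any maximizer over $y\in\mathbb R$ of $f_n(x,y)/g_n(x)$.

Theorem 2.1 of [3] asserts that $\Theta_n-\Theta\to0$ almost surely, uniformly on balls $C_n$ increasing to $\mathbb R^d$. **That theorem cannot be proved as printed, because it is false** (Proposition 2.1). We prove its conclusion after two repairs. Mixing is assumed for the pairs, and the bandwidth condition is replaced by one that controls bias and variance. Neither repair can be omitted. Remark 2.3 compares the corrected theorem with what the argument of [3] requires.

The proof consists of one exponential inequality and one grid. Compared with [3], it needs no analysis of $g_n$, no truncation of the summands, and one covering instead of three. It also avoids the moment inequalities for $\tilde\rho$-mixing sums [6, 12, 13], which are the usual tool in this setting. We start from the definition of the mixing coefficient and quote no result on dependent variables.

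Several ideas are borrowed. Splitting a $\tilde\rho$-mixing sum by random signs is due to Bradley [5] and to Bryc and Smoleński [6]. Deducing exponential tails from a variance inequality is the method of Gromov and Milman [9] and of Aida and Stroock [1]. The square root is the classical variance-stabilizing transformation for counts. We have not met the resulting Lemma 3.1 in the literature. The cancellation of $g_n$ is familiar in modal regression [7], the grid argument is standard [10], and the final comparison of maxima is that of [11, 8, 3].

## 2. Assumptions and main result

For $\sigma$-algebras $\mathcal B$ and $\mathcal R$, let $\rho(\mathcal B,\mathcal R)$ be the supremum of $\operatorname{corr}(F,G)$ over $F\in L_2(\mathcal B)$ and $G\in L_2(\mathcal R)$. A correlation with a constant counts as $0$. For $k\ge1$, set

$$\tilde\rho(k)=\sup\rho\big(\sigma(Z_i,\,i\in S),\ \sigma(Z_i,\,i\in T)\big),$$

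where $S,T$ range over finite sets of indices with $\operatorname{dist}(S,T)\ge k$.

**Definition 2.1.** We call $(Z_i)$ $\tilde\rho$-mixing when $\tilde\rho(k)<1$ for some $k$.

The first seven assumptions are numbered as in [3]. They are the same as there, except that A1 concerns the pairs.

**A1** $(Z_i)$ is strictly stationary and $\tilde\rho$-mixing.

**A2** $Z$ has a Lebesgue density $f$.

**A3** For some $a>0$ and all $n\ge1$, $g\ge n^{-a}$ on $C_n=\{x:\|x\|\le c_n\}$, where $c_n\to\infty$.

**A4** $K_1$ and $K_2$ are Hölder continuous of order $\gamma_1>0$.

**A5** $K_1$ and $K_2$ are bounded, each has integral one, and $K_1>0$.

**A6** For every $\epsilon>0$ and every $n$ there is $\beta_n(\epsilon)\in(0,1]$ such that, for all $\zeta:C_n\to\mathbb R$,

$$\sup_{x\in C_n}|\Theta(x)-\zeta(x)|\ge\epsilon\ \Longrightarrow\ \sup_{x\in C_n}\big|f(\Theta(x)|x)-f(\zeta(x)|x)\big|\ge\beta_n(\epsilon).$$

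**A7** $E|Y|^\xi<\infty$ for some $\xi>2$.

The last assumption replaces the bandwidth condition of [3]. It involves the deterministic quantities

$$v_n(z)=\frac1{h_n^{d+1}}E\Big|K\Big(\frac{z-Z}{h_n}\Big)\Big|,\qquad \delta_n=\frac{\log^2n}{nh_n^{d+1}},$$

$$b_n=\sup_{x\in C_n,\,y\in\mathbb R}\frac{|Ef_n(x,y)-f(x,y)|}{g(x)},\qquad s_n=n^a\delta_n\Big(1+\sup_{x\in C_n,\,y\in\mathbb R}\frac{v_n(x,y)}{g(x)}\Big).$$

**A8** For every $\epsilon>0$, $\ b_n+\sqrt{s_n}=o(\beta_n(\epsilon))$.

When $\beta_n(\epsilon)$ does not depend on $n$, A8 just says that $b_n\to0$ and $s_n\to0$. Throughout, $B$ denotes a nonrandom constant, independent of $n$, whose value may change.

**Theorem 2.1.** *Under A1–A5 and A7, almost surely, for all large $n$,*

$$\sup_{x\in C_n}\big\{f(\Theta(x)|x)-f(\Theta_n(x)|x)\big\}\le2b_n+B(\sqrt{s_n}+s_n).\tag{2.1}$$

*If A6 and A8 also hold, then*

$$\sup_{x\in C_n}|\Theta_n(x)-\Theta(x)|\xrightarrow{a.s.}0,\qquad n\to\infty.$$

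The proof uses A7 only through $E|Y|<\infty$. The kernel $K_2$ may change sign, and $\tilde\rho(k)$ need not tend to zero.

**Remark 2.1** (checking A8). Suppose that $\beta_n(\epsilon)$ does not depend on $n$.

(i) If $f$ is bounded, then $v_n\le\|f\|_\infty\int|K|$, so A8 follows from

$$n^a\sup_{C_n\times\mathbb R}|Ef_n-f|\to0\qquad\text{and}\qquad n^{2a}\delta_n\to0.\tag{2.2}$$

If moreover $f$ is Lipschitz and $\int\|u\|K_1(u)\,du<\infty$, then

$$|Ef_n(z)-f(z)|\le\int|K(u)|\,|f(z-h_nu)-f(z)|\,du\le Bh_n.$$

In that case A8 holds for $h_n=n^{-\lambda}$ with $a<\lambda<(1-2a)/(d+1)$.

(ii) If $K_2\ge0$ and $f(y|x)$ is bounded, then $v_n/g=Ef_n/g\le B+b_n$ on $C_n\times\mathbb R$. So A8 reduces to $b_n\to0$ and $n^{1-a}h_n^{d+1}/\log^2n\to\infty$.

In place of A8, the theorem in [3] assumes that

$$h_n=o(n^{-\tau}),\qquad \frac12>\tau>\frac{1+cd+a}{\xi/\mu-\gamma_1^2-(d+1)(1+\gamma_1^2)}>0,\tag{2.3}$$

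where $\mu>0$ is a constant and $c$ is the exponent in the choice $c_n=n^c$. This is not enough.

**Proposition 2.1.** *Let $d=1$ and $a>1$. There is an i.i.d. sequence with a smooth bounded density that satisfies A1–A3 with $c_n=n^c$ for large $n$, A6 with $\beta_n$ independent of $n$, and A7 for every $\xi$, and for which*

$$\sup_{x\in C_n}|\Theta_n(x)-\Theta(x)|\to\infty\quad\text{in probability}.$$

*This holds for all kernels and bandwidths as in Section 1 satisfying A4 and A5. In particular it holds for $h_n=n^{-1/4}$, which satisfies (2.3) with $\tau=1/5$ and $\xi$ large.*

**Proof.** Since $a>1$, we can choose $\nu>1$ and $c',c$ with $1/(\nu-1)<c'<c<a/\nu$. Let $g(x)=(1+wx^2)^{-\nu/2}$, with $w>0$ chosen to make $g$ a density, and let

$$c_n=\min\Big\{n^c,\ \sqrt{(n^{2a/\nu}-1)/w}\Big\}.$$

Then A3 holds, and $c_n=n^c$ for large $n$.

Let $Y=\log(1+X^2)+U$, where $U$ is independent of $X$ and has a smooth density $\psi$, supported in $[-1,1]$, with a unique maximum at $0$. Then $Y$ has all moments and $\Theta(x)=\log(1+x^2)$. Assumption A6 holds with $\beta_n(\epsilon)=\min\{1,\ \psi(0)-\sup_{|u|\ge\epsilon/2}\psi(u)\}$.

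The function $f_n(x,\cdot)$ has integral $g_n(x)>0$, so its maximum is positive. As $K_2$ has compact support, $\Theta_n(x)$ lies within $Bh_n$ of one of $Y_1,\dots,Y_n$. Also

$$P\Big(\max_{i\le n}|X_i|>n^{c'}\Big)\le Bn^{1-c'(\nu-1)}\to0.$$

With probability tending to one, therefore, $\Theta_n(c_n)\le2c'\log n+B$, whereas $\Theta(c_n)\ge2c\log n$. ∎

**Remark 2.2** (mixing of the $X_i$ alone is not enough). Keep $g$ and $\psi$ as above. Let the $X_i$ be i.i.d. with density $g$. Let $Y_i=U$ for all $i$, where $U$ has density $\psi$ and is independent of $(X_i)$. The pairs are stationary, and $f(x,y)=g(x)\psi(y)$ is bounded and Lipschitz. By Remark 2.1(i), A2–A8 hold for small $a$ and suitable radii, kernels and bandwidths. Yet $\Theta\equiv0$, while $\Theta_n(x)=U+O(h_n)$.

**Remark 2.3** (comparison with [3]). The proof in [3] uses the boundedness of $f$ and the first limit in (2.2), although neither follows from its hypotheses. Its last step also needs $\beta_n$ to stay away from zero. Its central claim is that

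$$n^a\sup_{C_n\times\mathbb R}|f_n-f|\xrightarrow{a.s.}0.\tag{2.4}$$

For i.i.d. data, bounded continuous $f$ and $h_n=n^{-\lambda}$, this claim forces both parts of (2.2).

To see this, fix $z$ with $f(z)>0$. By Lindeberg's theorem, $(nh_n^{d+1})^{1/2}(f_n(z)-Ef_n(z))$ has a nondegenerate normal limit, so (2.4) requires $n^{2a}/(nh_n^{d+1})\to0$. This ratio is a power of $n$, hence $n^{2a}\delta_n\to0$. Lemma 3.2 below then gives $n^a\sup_{C_n\times\mathbb R}|f_n-Ef_n|\to0$ almost surely, and the first part of (2.2) follows by the triangle inequality.

Thus, in this setting and with $\beta_n$ independent of $n$, A8 excludes no case in which the central claim of [3] is true.

## 3. Preliminary results

The factor $g_n(x)$ is positive and does not involve $y$. Hence, for $x\in C_n$, the point $\Theta_n(x)$ also maximizes $y\mapsto f_n(x,y)/g(x)$, and it is enough to control

$$\Delta_n=\sup_{x\in C_n,\,y\in\mathbb R}\Big|\frac{f_n(x,y)}{g(x)}-f(y|x)\Big|\le b_n+\sup_{x\in C_n,\,y\in\mathbb R}\frac{|f_n(x,y)-Ef_n(x,y)|}{g(x)}.\tag{3.1}$$

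The first lemma handles the dependence. Its idea is that the two halves of a randomly split sum are nearly equal. If their maximal correlation is below one, this forces both to be nearly constant.

**Lemma 3.1.** *Let $W_1,\dots,W_n$ take values in $[0,1]$, and suppose that*

$$\rho\big(\sigma(W_i,\,i\in I),\ \sigma(W_i,\,i\notin I)\big)\le r<1\quad\text{for every }I\subset\{1,\dots,n\}.$$

*Put $N=\sum_iW_i$ and $\kappa=\sqrt{1-r^2}/24$. Then*

$$E\exp\big(\kappa\,|\sqrt N-\sqrt{EN}|\big)\le8e^3.$$

**Proof.** Write $\operatorname{sd}$ for the standard deviation. If $F$ and $G$ are bounded functions of complementary sets of the $W_i$, then

$$\operatorname{var}(F-G)\ge\operatorname{var}F-2r\operatorname{sd}(F)\operatorname{sd}(G)+\operatorname{var}G\ge(1-r^2)\operatorname{var}F.$$

So every bounded random variable $H$ satisfies

$$\operatorname{sd}(H)\le\|H-F\|_2+\operatorname{sd}(F)\le\frac{2\|H-F\|_2+\|H-G\|_2}{\sqrt{1-r^2}}.\tag{3.2}$$

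Let $m$ be a median of $\sqrt N$ and let $t=\pm\kappa/2$. Put $\varphi(u)=e^{t(\sqrt u-m)}$ and $H=\varphi(N)$. For fixed signs $\varepsilon\in\{-1,1\}^n$, put

$$D=\sum_i\varepsilon_iW_i,\qquad \eta_\varepsilon=|D|/\sqrt N,$$

reading $0/0$ as $0$. The variables $N+D$ and $N-D$ are nonnegative and depend on complementary sets of the $W_i$. Since $|\sqrt{N\pm D}-\sqrt N|\le\eta_\varepsilon$ and $|t|\le1$,

$$|\varphi(N\pm D)-H|\le H\,(e^{|t|\eta_\varepsilon}-1)\le|t|\,He^{\eta_\varepsilon}.$$

Taking $F=\varphi(N+D)$ and $G=\varphi(N-D)$ in (3.2) gives

$$\operatorname{var}H\le\frac{9t^2}{1-r^2}\,E\big[H^2e^{2\eta_\varepsilon}\big]=\frac1{256}\,E\big[H^2e^{2\eta_\varepsilon}\big].$$

Now average over the signs, on which $H$ does not depend. Because $\cosh u\le e^{u^2/2}$ and $\sum_iW_i^2\le N$,

$$2^{-n}\sum_\varepsilon e^{2\eta_\varepsilon}\le2\prod_i\cosh\big(2W_i/\sqrt N\big)\le2e^2<16.$$

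Therefore $\operatorname{sd}(H)\le\frac14\|H\|_2$.

The number $1$ is a median of $H$, so $|EH-1|\le E|H-1|\le E|H-EH|\le\operatorname{sd}(H)$. It follows that

$$\|H\|_2\le EH+\operatorname{sd}(H)\le1+2\operatorname{sd}(H)\le1+\tfrac12\|H\|_2,$$

that is, $EH^2\le4$. Adding the cases $t=\pm\kappa/2$, we obtain $Ee^{\kappa|\sqrt N-m|}\le8$.

Finally, $u^2\le e^u$ for $u\ge0$, so $\kappa|\sqrt{EN}-m|\le\kappa\|\sqrt N-m\|_2\le\sqrt8<3$. Replacing $m$ by $\sqrt{EN}$ thus costs at most a factor $e^3$. ∎

**Lemma 3.2.** *Under A1–A5 and A7, almost surely, for all large $n$ and all $z\in C_n\times\mathbb R$,*

$$|f_n(z)-Ef_n(z)|\le B\big(\sqrt{v_n(z)\,\delta_n}+\delta_n\big).$$

**Proof.** Fix $k$ with $r=\tilde\rho(k)<1$. Split the indices into residue classes modulo $k$, and split $K$ into its positive and negative parts $K^\pm$. Then $nh_n^{d+1}f_n(z)/\|K\|_\infty$ is a signed sum of $2k$ terms of the form

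$$N(z)=\sum_{i\le n,\ i\equiv j\ (\mathrm{mod}\ k)}L\Big(\frac{z-Z_i}{h_n}\Big),\qquad L=K^\pm/\|K\|_\infty.$$

Each $L$ takes values in $[0,1]$ and is Hölder of order $\gamma_1$. Disjoint subsets of a residue class are at distance at least $k$, so Lemma 3.1 applies to $N(z)$.

Put $R(z)=|\sqrt{N(z)}-\sqrt{EN(z)}|$. Then

$$|N-EN|\le2R\sqrt{EN}+R^2\qquad\text{and}\qquad EN(z)\le nh_n^{d+1}v_n(z)/\|K\|_\infty.$$

It therefore suffices to show, for each of the $2k$ terms, that almost surely $\sup_{C_n\times\mathbb R}R\le B\log n$ for large $n$.

Consider first $|y|\le2n$. By A3 the ball $C_n$ has volume at most $n^a$, so $c_n\le Bn^{a/d}$. For large $n$ we have $h_n\ge1/n$, so $N$ and $EN$ are Hölder of order $\gamma_1$ with constant at most $Bn^{1+\gamma_1}$. Hence, for some constant $q$, there is a nonrandom grid of at most $n^q$ points such that $N$ and $EN$ change by at most $1$ between any point of $C_n\times[-2n,2n]$ and the nearest grid point. Then $R$ changes by at most $2$. By Lemma 3.1 and Markov's inequality,

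$$P\Big(\max_{\rm grid}R>\frac{q+2}{\kappa}\log n\Big)\le8e^3n^{-2}.$$

The Borel–Cantelli lemma gives the required bound for $|y|\le2n$.

Now consider $|y|>2n$. As $K_2$ has compact support, for large $n$ the $i$-th term of $N(z)$ vanishes unless $|Y_i|>n$. Thus $EN(z)\le nP(|Y|>n)\le E|Y|$. Moreover $\sum_iP(|Y_i|>i)\le E|Y|<\infty$, so almost surely $\max_{i\le n}|Y_i|\le n$ for large $n$. For such $n$ we have $N(z)=0$, and hence $R(z)\le\sqrt{E|Y|}$, whenever $|y|>2n$. ∎

## 4. Proof of the main result

Divide the bound of Lemma 3.2 by $g(x)$ and use $1/g\le n^a$ on $C_n$. By (3.1), almost surely, for all large $n$,

$$\Delta_n\le b_n+B(\sqrt{s_n}+s_n).$$

Since $\Theta_n(x)$ maximizes $f_n(x,\cdot)$, every $x\in C_n$ satisfies

$$f(\Theta(x)|x)\le\frac{f_n(x,\Theta(x))}{g(x)}+\Delta_n\le\frac{f_n(x,\Theta_n(x))}{g(x)}+\Delta_n\le f(\Theta_n(x)|x)+2\Delta_n.$$

This proves (2.1).

Now assume A6 and A8. Fix an outcome for which (2.1) holds for all large $n$, and let $\epsilon>0$. By A8, $s_n\to0$ and the right side of (2.1) is eventually smaller than $\beta_n(\epsilon)$. The differences on the left side of (2.1) are nonnegative. So A6, applied with $\zeta=\Theta_n$, gives $\sup_{x\in C_n}|\Theta_n(x)-\Theta(x)|<\epsilon$ for all large $n$. ∎
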